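# Active Nearest Neighbors without the Covariate Shift Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for domain adaptation can save target labels by relying on a labeled source sample. The loss bound of Berlind and Urner for active nearest neighbors, like its minimax refinements, requires source and target to share one labeling rule. We remove this requirement and determine how many queries its removal costs. Our algorithm satisfies a loss bound of the same form, with an added tolerance $\alpha$, for arbitrary source labels. If covariate shift does hold, it makes at most half the queries of their algorithm ANDA-Safe, plus $O(1/\alpha^2)$. This overhead is independent of the dimension and optimal up to a constant. If covariate shift fails, a second variant matches, with leading constant one, the query count of an oracle that tunes its local querying rule knowing all target labels.

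## 1 Introduction

In active domain adaptation, a learner holds a labeled source sample $S$ and an unlabeled target sample $T$, and pays for each label it requests from $T$. Berlind and Urner [1] introduced the algorithm ANDA, which requests labels where source points are scarce. For a $\lambda$-Lipschitz regression function and $k'\ge k\ge10$, their main theorem bounds its expected target loss by

$$
\big(1+\sqrt{8/k}\big)\mathcal L_T(h^*)+9\lambda\epsilon+\frac{2\,\mathrm N_\epsilon k'}{m_T}.\tag{1}
$$

Here $h^*$ is the Bayes classifier, $m_T=|T|$, and $\mathrm N_\epsilon$ is a covering number. Kpotufe and Martinet [2] refined the method to obtain nearly minimax rates.

Both results assume *covariate shift*: the source labels follow the target's regression function. Neither algorithm checks this, since both choose their queries from the locations of the points alone. Given a large sample from the target with every label flipped, ANDA asks for nothing and learns the opposite of $h^*$.

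We give an algorithm, VANDA (verified ANDA), that needs no assumption on $S$. Our results are as follows.

**Bounding the loss.** Theorem 1 proves a bound of the form (1) for every source sample, with any labels. It has $3\lambda\epsilon$ in place of $9\lambda\epsilon$. It requires $k'\ge2k$ and adds $1.3\alpha+O(1/k')$, where $\alpha$ is a tolerance chosen by the user. In dimension $d>2$, VANDA attains the minimax rate $m_T^{-1/(d+2)}$, whereas (1) gives $m_T^{-1/(d+3)}$.

**Bounding the number of queries.** Suppose covariate shift holds and $\alpha$ is a constant multiple of the excess loss in (1). Theorem 2 shows that VANDA then makes at most a $k/k'$ fraction of the queries of ANDA-Safe, plus $O(1/\alpha^2)$. Theorem 3 treats all sources. For every $0<\gamma\le\alpha$, it bounds the number of queries by
$$\mathrm{OPT}(\alpha-\gamma)+\tilde O(1/\gamma^2),$$
where OPT is the cost of the best local querying rule for the instance at hand.

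**Lower bounds.** Theorem 4 shows that a learner that is safe against wrong source labels needs $\Omega(1/\alpha^2)$ queries, even when its source sample is huge and drawn from the target itself. It also shows that, on a family of tasks with an arbitrary relation between source and target labels, no learner can improve the leading term OPT.

We know of no earlier guarantee for nonparametric active domain adaptation that allows arbitrary source labels at a dimension-free price. Appendix A discusses related work and the origins of the techniques we borrow.

### 1.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space. Labels are $\pm1$. The target has marginal $D_T$ with support $\mathcal X_T$, and regression function $\eta(x)=\mathbb P[y=1\mid x]$. Write $f=2\eta-1$. The target 0-1 loss is $\mathcal L_T$, and $\mathcal L^*=\mathcal L_T(h^*)$. The *excess loss* of $h$ is $\mathcal L_T(h)-\mathcal L^*$. Let $\mathrm N_\epsilon$ be the least number of sets of diameter at most $\epsilon$ that cover $\mathcal X_T$.

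The sample $T$ consists of $m_T$ i.i.d. points from $D_T$. Each has one hidden label, drawn independently according to $\eta$. Repeated points count as distinct. The source $S$ is any finite labeled sequence, fixed or independent of the target data.

Throughout, $k\ge10$, $k'\ge2k$ and $\alpha,\delta\in(0,1)$. We assume $m_T=2k'M$ for a positive integer $M$; otherwise we discard fewer than $2k'$ points. We write $z_+=\max(z,0)$, $\operatorname{sgn}0=1$, and $\operatorname{avg}_j$ for the average over $j=1,\dots,M$. The letter $C$ denotes universal constants.

## 2 The algorithm

VANDA splits $T$ into halves $T'$ and $T''$. It partitions $T'$ into nearest neighbor groups and decides one label per group. The source only supplies a hint for each group. A small pilot sample determines how the hints are used.

**Groups.** Among the remaining points of $T'$, choose the point $c_j$ with the smallest distance $r_j$ to its $k'$-th nearest remaining point, counting itself. Remove these $k'$ points as the group $G_j$, and repeat. Let $u_j$ be the average of the hidden labels in $G_j$.

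**Hints.** Each group gets a hint $\sigma_j$ from a set of $K$ values, computed in any way from $S$ and $T'$. Our main example is the *source vote*, with $K=3$. If fewer than $k$ source points lie within distance $3r_j$ of $c_j$, put $\sigma_j=0$. Otherwise put $\sigma_j=\operatorname{sgn}v_j$, where $v_j$ is the average label of the $k$ source points nearest to $c_j$. Here and in forming the groups, ties are broken by index.

**Definition (local rule).** A *local rule* $\pi$ is a randomized procedure that sees the hint of a group and reads the group's labels in uniformly random order, without replacement. It stops after an adaptively chosen number $\tau\in\{0,\dots,k\}$ of labels and outputs $a\in\{\pm1\}$. The rule maj reads $k$ labels and outputs the sign of their sum. For fixed labels and hints, and a uniformly random group $J$, put
$$
\mathrm{cost}(\pi)=\mathbb E\,\tau,\qquad \mathrm{reg}(\pi)=\mathbb E(-a\,u_J)_+,\qquad \mathrm{gap}(\pi)=\mathrm{reg}(\pi)-\mathrm{reg}(\mathrm{maj}).
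$$

We call $(-au_J)_+$ the *regret* of a run. The gap is the expected fraction of $T'$ mislabeled by $\pi$, minus that mislabeled by maj.

**Prediction.** Give each of the $m_T$ positions in $T$ an independent tag, uniform on $[0,1]$. To classify $x$, put it in place of the last point of $T''$. Match $T''$ to $T'$ greedily, always taking the closest available pair and breaking ties by the sum of the tags. The point $x'\in T'$ matched to $x$ is its *partner*.

> **Algorithm 1** VANDA
>
> **input** $S$, $T$, parameters $k,k',\alpha,\delta$
> 1. Form the groups and their hints.
> 2. Choose a local rule $\hat\pi$ by Check or by Fit.
> 3. Run $\hat\pi$ on each group $G_j$, with fresh independent randomness, to obtain $a_j$.
>
> **return** the classifier $\hat h$ that predicts $a_j$ when the partner of $x$ lies in $G_j$

The subroutine Check uses source votes. It tests the rule *trust*, which outputs $\sigma_j$ without queries if $\sigma_j\ne0$ and runs maj otherwise.

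> **Algorithm 2** Check
>
> 1. Set $\alpha_0=\alpha/70$ and $D=\lceil\ln(1/\delta)\rceil$.
> 2. For each $i\ge0$ with $\Delta_i:=2^i\alpha_0\le1$, run $3^iD$ independent trials. A trial picks a uniform group $J$ and draws $\lceil45(i+1)/\Delta_i^2\rceil$ of its labels with replacement. It is *flagged* if $-\sigma_J$ times their average is at least $\Delta_i/2$.
> 3. Set $Z=\sum_i\Delta_i\cdot(\text{fraction of flagged trials at level }i)$.
>
> **return** trust if $Z\le17\alpha_0$, and maj otherwise

The subroutine Fit accepts any hints and has one more parameter $\gamma\in(0,\alpha]$. It optimizes over local rules in polynomial time, so it can also profit from a source that is partly wrong. It is described in Appendix B.

## 3 Performance guarantees

The loss bound holds with either subroutine, while each subroutine has its own query bound. Proofs are in Appendix D.

### 3.1 Bounding the loss

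The subroutines control errors averaged uniformly over groups. The matching makes this the right average for a test point, while usually keeping the test point close to its group.

**Lemma 1.** *Let $\epsilon>0$, and let $x\sim D_T$ be an independent test point with partner $x'$.*

*(a) At most a fraction $2\mathrm N_\epsilon k'/m_T$ of the groups have $r_j>\epsilon$.*

*(b) Given $T'$, its labels and $a_1,\dots,a_M$, the partner $x'$ is uniform on $T'$.*

*(c) $\mathbb P[\rho(x,x')>\epsilon]\le\sqrt{\mathrm N_\epsilon/m_T}$.*

**Lemma 2.** *For all fixed labels and hints, both subroutines satisfy $\mathbb E\,\mathrm{gap}(\hat\pi)\le\alpha$.*

**Theorem 1.** *Let $\eta$ be $\lambda$-Lipschitz on $\mathcal X_T$. For every source sample $S$, with arbitrary labels, and every $\epsilon>0$,*
$$
\mathbb E\,\mathcal L_T(\hat h)\le\big(1+\sqrt{8/k}\big)\mathcal L^*+3\lambda\epsilon+\frac{1.9\,\mathrm N_\epsilon k'}{m_T}+\sqrt{\frac{\mathrm N_\epsilon}{m_T}}+1.3\,\alpha .
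$$

Since $\sqrt{\mathrm N_\epsilon/m_T}\le0.1\,\mathrm N_\epsilon k'/m_T+2.5/k'$, this bound is at most (1) plus $1.3\alpha+2.5/k'-6\lambda\epsilon$. Rates of convergence are derived in Appendix C.

### 3.2 Bounding the number of queries

ANDA-Safe [1] queries each $x\in T$ that has fewer than $k$ source points among its $k'$ nearest neighbors in $S\cup T$. Let $Q_{\rm Safe}$ be the number of these points. For source votes, let
$$R=\operatorname{avg}_j(-\sigma_ju_j)_+$$
be the regret of following the votes.

**Theorem 2.** *(a) For all samples and labels with $R\le\alpha/70$, with probability at least $1-\delta$, VANDA-Check makes at most*
$$
\frac{k}{k'}\,Q_{\rm Safe}+\frac{C\ln(2/\delta)}{\alpha^2}\quad\text{queries.}
$$

*(b) Suppose the source labels are drawn independently according to $\eta$, and $\eta$ is $\lambda$-Lipschitz on the union of $\mathcal X_T$ and the source points. Then $R\le\alpha/70$ with probability at least $1-\delta$, provided that for some $\epsilon>0$*
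$$
\alpha\ge C\min\left\{\frac1\delta\Big(\frac{\mathcal L^*}{\sqrt k}+\lambda\epsilon+\frac{\mathrm N_\epsilon k'}{m_T}\Big),\ \ \sqrt{\frac{\ln(2/\delta)}k}+\lambda\epsilon+\frac{\mathrm N_\epsilon k'}{m_T}\right\}.
$$

Every bound on $Q_{\rm Safe}$, such as [1, Theorem 2], therefore carries over to VANDA. For general sources, we compare with
$$
\mathrm{OPT}(\alpha)=M\cdot\inf\{\mathrm{cost}(\pi):\ \pi\text{ a local rule with }\mathrm{gap}(\pi)\le\alpha\}.
$$
The infimum is taken with all hints and all hidden labels known.

**Theorem 3.** *Let $0<\gamma\le\alpha$. For all samples, all labels and all $K$-valued hints, with probability at least $1-\delta$, VANDA-Fit makes at most*
$$
\mathrm{OPT}(\alpha-\gamma)+\frac{CK}{\gamma^2}\ln^5\frac{2}{\gamma\delta}\quad\text{queries.}
$$

The second term does not depend on $k$, $k'$, the sample sizes or the metric space. The first is unchanged when hints are renamed, so reversing every source vote costs nothing.

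Scattered errors can also be cheap to repair. Suppose the groups with $|u_j|<\Delta$ contribute at most $\alpha/4$ to $R$, while the votes on the other groups are arbitrary. On a group with a nonzero vote, read $t=\lceil8\Delta^{-2}\ln(4/\alpha)\rceil$ labels, and overrule the vote if their average opposes it by at least $\Delta/2$. Use maj on the remaining groups, or on all groups if $t>k$. By Hoeffding's inequality this rule has gap at most $\alpha/2$, so
$$\mathrm{OPT}(\alpha/2)\le(k/k')Q_{\rm Safe}+Mt.$$
For constant $\Delta$, the repair takes $O(\ln(4/\alpha))$ labels per group instead of $k$. Fit achieves this without knowing $\Delta$.

### 3.3 Lower bounds

To compare OPT with unrestricted learners, we use the following random tasks. Let $\Pi$ be a distribution over pairs $(s,\mu)$, where $s$ ranges over a finite set of label strings and $\mu\in[-1,1]$. Let $D_T$ be uniform on $N$ points at mutual distance one. For each point $i$, draw $(s_i,f(i))\sim\Pi$ independently. The source has one copy of $i$ for each entry of $s_i$, labeled by that entry. Thus $\Pi$ describes an arbitrary relation between source labels and target means.

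A *sequential test* sees $s$, draws i.i.d. labels of mean $\mu$ until it chooses to stop, and outputs $a\in\{\pm1\}$. With $(s,\mu)\sim\Pi$, let $\psi_\Pi(\alpha)$ be the infimum of the expected number of draws over randomized tests with $\mathbb E(-a\mu)_+\le\alpha$.

**Theorem 4.** *Let $0<\alpha\le1/8$.*

*(a) Fix any $D_T$. Suppose a learner has expected excess loss at most $\alpha$ for every source sample and every constant $\eta$. If $\eta\equiv1/2+2\alpha$ and $S$ is an i.i.d. sample of any size from the target, then the learner makes at least $1/(128\alpha^2)$ queries in expectation.*

*(b) On the random task above, every learner with expected excess loss at most $\alpha$ makes at least $N\psi_\Pi(\alpha)$ queries in expectation, even if it knows $\Pi$.*

*(c) For every $\xi>0$, the parameters of VANDA-Fit and a sample size $m_T=O(N)$ can be chosen independently of $\Pi$ so that the following holds. With hints $\sigma_j=s_{c_j}$, for every $\Pi$ and all large $N$, the expected excess loss is at most $\alpha+\xi$ and the expected number of queries is at most $N(\psi_\Pi(\alpha)+\xi)$.*

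For constant $\eta$ and large $m_T$, the excess loss in (1) is at most $2/\sqrt k$. By part (a), for $k\ge256$, keeping (1) for arbitrary source labels therefore costs $\Omega(k)$ queries even with a perfect source. Theorem 2 matches this with $\alpha=\Theta(1/\sqrt k)$ and constant $\delta$.

We do not know whether the logarithms in Theorem 3 are needed. We also do not claim that local rules are optimal in every metric space.

## A Related work

The closest results are [1] and [2]. Kpotufe and Martinet determine minimax rates under covariate shift in terms of a transfer exponent, and extend the covers of [1] to adapt to unknown parameters. With a very large, correctly labeled source, their rates can be faster than those available from $T$ alone. Our loss bounds do not recover that gain, since we use the source only to save queries. Recent guarantees for choosing queries by regularized transport [3] also assume covariate shift.

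Changes in the labeling rule have been studied for passively labeled target samples, under conditions that link the two regression functions [4, 5]. For hypothesis classes of finite VC dimension, there are adaptive methods for dividing a budget between source and target [6], and between weak and strong labelers [7].

The idea that evaluating a local predictor takes far fewer labels than training it comes from Blum and Hu [8] and Backurs, Blum and Gupta [9]. The former estimate the loss of $k$-NN majority voting to accuracy $\alpha$ with $O(k/\alpha^2)$ queries. Check tests a regret weighted by the margin, which avoids the factor $k$. Its allocation of trials follows Levin's work investment strategy (see [11]). A related problem about mixtures of coins is solved in [10].

Fit is an empirical Bayes method in the sense of Robbins. An asymptotic result of this kind for sequential tests with an unknown class prior appears in [12]. Linear programs for stopping rules with known error rates appear in [13]. Our estimates combine multilevel Monte Carlo [14] with a discrete form of the smoothing in [15]. Lemma 4 is the step that turns them into a query bound with leading constant one and no dependence on $M$ in the overhead.

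Matching a new point together with exchangeable copies, so that its partner is uniform, is the device of [16]. The greedy matching is the stable matching studied in [17]. Yang and Yu [18] apply the Efron–Stein inequality to an online greedy matching.

## B Finding a cheap local rule

Fix all labels and hints. Pick a uniform group, with hint $\sigma$ and label average $u$, and order its labels at random. Let $W_t$ be the sum of the first $t$ labels. Set
$$
\Lambda=10\ln\frac{10}{\gamma\delta},\qquad\kappa=\frac{\gamma}{2000\Lambda},\qquad\bar H=\min\Big\{k,\Big\lceil\frac{800\Lambda}{\gamma^2}\Big\rceil\Big\},\qquad b_t=\min\{1,\sqrt{2\Lambda/t}\},
$$
with $b_0=1$. Define the penalty $p(H)=7\kappa H/b_H$.

**Definition (regular rule).** For $0\le H\le\bar H$, a local rule is *$H$-regular* if $\tau\le H$ and it never continues after a time $t\ge1$ with $|W_t|\ge\sqrt{8\Lambda t}$. The rule $\mathrm{maj}^\circ$ reads as long as $\bar H$-regularity permits and outputs $\operatorname{sgn}W_\tau$.

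We estimate the performance of all regular rules at once, one range of stopping times at a time. For $0\le\ell\le L:=\lceil\log_2\bar H\rceil$, let $t_\ell=\min\{2^\ell,\bar H\}$. Let $I_0=\{0,1\}$ and $I_\ell=(t_{\ell-1},t_\ell]$ for $\ell\ge1$. For $t=t_\ell$ we have $2t\le k'$, so we may define
$$
A_t=\big\{|W_t|,\,|W_{2t}-W_t|\le8\sqrt{\Lambda t}\big\},\qquad U_t=\frac t{k'}\cdot\frac{W_t}t+\frac{k'-t}{k'}\cdot\frac{W_{2t}-W_t}t .
$$
Given the group and its first $t$ labels, $U_t$ has mean $u$. Also $|U_t|\le1$, and $|U_t|\le6b_t$ on $A_t$.

Let $X_t$ be the vector with coordinates $\mathbf 1[\sigma=s,\,W_t=w,\,A_t]$, indexed by hints $s$ and feasible sums $|w|\le8\sqrt{\Lambda t}$. Put $P_\ell=\mathbb EX_t$ and $F_\ell=\mathbb E[U_tX_t]$.

A *trial* at level $\ell$ reads $2t$ labels of a fresh uniform group, in fresh random order, and records
$$\mathbb E[X_t\mid\sigma,W_{2t}]\quad\text{and}\quad\mathbb E[U_tX_t\mid\sigma,W_{2t}].$$
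These vectors are computable, because the number of positive labels in the first half is conditionally hypergeometric. Let $\hat P_\ell,\hat F_\ell$ be their averages over $n_\ell=\lceil C_1K\Lambda b_t^2/\kappa^2\rceil$ trials, where $C_1$ is a large universal constant.

Now run a rule $\pi$ with hint $s$ on a uniformly random sequence of length $t_\ell$ and sum $w$. Let $g^\pi_\ell(s,w)$ and $e^\pi_\ell(s,w)$ be the expectations of $a\mathbf 1[\tau\in I_\ell]$ and $\tau\mathbf 1[\tau\in I_\ell]$. They do not depend on the data. Define
$$
\widehat{\mathrm{gap}}(\pi)=\frac12\sum_\ell\langle g_\ell^{\mathrm{maj}^\circ}-g_\ell^\pi,\hat F_\ell\rangle,\qquad\widehat{\mathrm{cost}}(\pi)=\sum_\ell\langle e^\pi_\ell,\hat P_\ell\rangle .
$$

> **Algorithm 3** Fit
>
> 1. Run the trials at levels $0,\dots,L$.
> 2. Over all $H\le\bar H$ and all $H$-regular $\pi$ with $\widehat{\mathrm{gap}}(\pi)\le\alpha-\gamma/2$, minimize $\widehat{\mathrm{cost}}(\pi)+2p(H)$.
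>
> **return** a minimizing rule

The rule $\mathrm{maj}^\circ$ is always feasible. For each $H$, step 2 is a linear program, as follows. For an action $o\in\{+1,-1,\text{continue}\}$, consider the probability that the rule, with hint $s$, reads a given label sequence and then takes action $o$. Let $z(s,t,w,o)$ be the sum of this probability over all sequences of length $t$ and sum $w$. Then $\sum_oz(s,0,0,o)=1$ and
$$
\sum_oz(s,t+1,w,o)=z(s,t,w-1,\text{continue})+z(s,t,w+1,\text{continue}).
$$
Regularity forces certain variables to zero. Every nonnegative solution is realized by choosing actions in proportion to $z$. Both estimates are linear in $z$, since the probability of a prefix depends only on its length and sum.

### B.1 Approximation guarantees

**Lemma 3.** *The trials read at most $CK\Lambda^5/\gamma^2$ labels. With probability at least $1-2(L+1)e^{-\Lambda}$, for all $H\le\bar H$ and all $H$-regular $\pi$,*
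$$
|\widehat{\mathrm{gap}}(\pi)-\mathrm{gap}(\pi)|\le\gamma/10,\qquad|\widehat{\mathrm{cost}}(\pi)-\mathrm{cost}(\pi)|\le p(H).
$$

An error of $p(H)$ per group would add up to a term proportional to $M$. The next lemma pays for it with a small increase in the gap instead.

**Lemma 4.** *For every local rule $\pi$, there are $H\le\bar H$ and an $H$-regular rule $\pi'$ with*
$$
\mathrm{gap}(\pi')\le\mathrm{gap}(\pi)+\gamma/5,\qquad\mathrm{cost}(\pi')+3p(H)\le\mathrm{cost}(\pi).
$$

## C Rates of convergence

In this section, implied constants may depend on $C_0,\lambda,d,\beta$ and $\delta$. For $\beta=0$, the margin condition below is vacuous.

**Corollary 1.** *Let $\eta$ be $\lambda$-Lipschitz, $C_0\ge1$ and $0\le\beta\le2<d$. Assume $\mathrm N_\epsilon\le C_0\epsilon^{-d}$ for $\epsilon\le1$, and $D_T(|f|\le s)\le C_0s^\beta$ for $s>0$. Put $t=m_T^{-1/(2+\beta+d)}$, $k=\lceil10/t^2\rceil$ and $k'=2k$. Let $\alpha$ be a sufficiently large constant times $t^{1+\beta}$. Then, for large $m_T$ and every source sample, VANDA has expected excess loss*
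$$O\big(m_T^{-(1+\beta)/(2+\beta+d)}\big).$$
*Under the covariate shift assumption of Theorem 2(b), with probability at least $1-2\delta$, VANDA-Check makes at most $Q_{\rm Safe}/2+O\big(m_T^{(2+2\beta)/(2+\beta+d)}\big)$ queries.*

The loss exponent equals the minimax exponent of [2] for $m_T$ fully labeled target points under bounded covering numbers. Their margin condition differs slightly, in exempting points with $f=0$.

*Proof.* Let $J$ be the group of the partner $x'$ of a test point $x$. It is uniform by Lemma 1(b). Consider the averages $u_J$ and $W_k/k$ in this group. Under covariate shift, also consider $v_J$ when $\sigma_J\ne0$. Given all locations and tags, each of these has mean within
$$B=\min\{2,\ 2\lambda\rho(x,x')+8\lambda r_J\}$$
of $f(x)$. By Hoeffding's inequality, their largest deviation $\Xi$ from these means exceeds $s$ with conditional probability at most $12e^{-ks^2/8}$.

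Let $V=B+\Xi$ and $\Phi=\mathbb E\big[V\mathbf 1[|f(x)|\le2V]\big]$. Since $V\le2\max(B,\Xi)$,
$$
\Phi\le2\,\mathbb E\big[\Xi\,\mathbf 1[|f(x)|\le4\Xi]\big]+2t\,D_T(|f|\le4t)+2\,\mathbb E\big[B\,\mathbf 1[B>t]\big].
$$
Splitting into $\Xi\le t$ and the ranges $2^it<\Xi\le2^{i+1}t$ shows that the first term is $O(t^{1+\beta})$. So is the second. Lemma 1 gives $\mathbb P[B>s]=O(s^{-d}k/m_T+s^{-d/2}m_T^{-1/2})$. Integrating from $t$ bounds the third term by $O(t^{1+\beta}+t^{2+\beta/2})$. As $\beta\le2$, we get $\Phi=O(t^{1+\beta})$.

If $|f(x)|>V$, all the averages have the sign of $f(x)$. Otherwise $|u_J|\le2V$. Hence $\mathbb E\,\mathrm{reg}(\mathrm{maj})\le2\Phi$, and under covariate shift $\mathbb ER\le2\Phi$. If $|f(x)|>2V$, then also $|u_J|\ge|f(x)|/2$. Therefore
$$(-a_Jf(x))_+\le2(-a_Ju_J)_++2V\mathbf 1[|f(x)|\le2V].$$
The expectation of the left side is the expected excess loss. By Lemma 2 it is at most $2\alpha+6\Phi$. The query bound follows from Markov's inequality for $R$ and Theorem 2(a). □

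## D Proofs

We use the following standard inequalities [19, 20].

- *Hoeffding.* An average of $t$ labels, independent or sampled without replacement, exceeds its mean by at least $s$ with probability at most $e^{-ts^2/2}$.
- *Bounded differences.* A function of $n$ independent variables, each of which changes it by at most $c$, exceeds its mean by at least $s$ with probability at most $e^{-2s^2/(nc^2)}$.
- *Chernoff.* If $Z$ is a sum of independent variables in $[0,b]$, then $\mathbb P[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/(8b)}$. For $z\ge\mathbb EZ$, also $\mathbb P[Z\ge2z]\le e^{-z/(3b)}$.
- *Efron–Stein.* For a function $Z$ of independent variables, $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z^{(v)})^2$ whenever each $Z^{(v)}$ does not depend on variable $v$.

### D.1 Proof of Lemma 1

Partition $\mathcal X_T$ into at most $\mathrm N_\epsilon$ measurable cells of diameter at most $\epsilon$.

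(a) When a radius above $\epsilon$ is first chosen, no cell has $k'$ remaining points. So fewer than $\mathrm N_\epsilon$ of the $M=m_T/(2k')$ groups remain to be formed.

(b) The tagged points of $T''$, with $x$ inserted, are i.i.d. and independent of the conditioning variables. The matching is perfect and, almost surely, equivariant under permutations of these points. Each point of $T'$ is therefore equally likely to be matched to any of them.

(c) Stop the greedy matching once all pairs at distance at most $\epsilon$ have been considered. For each cell $c$, let $Z_c$ be the number of its unmatched points from $T'$ minus the number from $T''$. Exchanging the halves shows that $\mathbb EZ_c=0$. No cell has unmatched points from both halves, so the number of unmatched points is $\sum_c|Z_c|$.

Compare this run with the run in which one point $v$ is deleted. We claim that the two sets of available points always differ in exactly one point. This holds initially. Suppose one run has the extra point $y$. A pair not containing $y$ is treated identically in both runs. If $y$ is matched to some $y'$, then $y'$ becomes the extra point of the other run. This proves the claim.

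Deleting $v$ thus changes the vector $(Z_c)$ by one in one coordinate. Efron–Stein gives $\sum_c\mathbb EZ_c^2\le m_T$, and Cauchy–Schwarz gives $\mathbb E\sum_c|Z_c|\le\sqrt{\mathrm N_\epsilon m_T}$. Half of the unmatched points belong to $T''$, which has $m_T/2$ exchangeable points. Part (c) follows. □

### D.2 Proof of Theorem 1

We use Lemma 2, which is proved in D.3 for Check and in D.6 for Fit. Let $\varphi(\mu)=(1-|\mu|)/2$ and $\theta_t=(1-t^{-1/2})^{-1}$. Predicting $a$ for a label of mean $\mu$ has expected loss
$$(1-a\mu)/2=\varphi(\mu)+(-a\mu)_+.$$

**Claim 1.** *Let $Z$ have mean $\mu\in[-1,1]$ and variance at most $(1-\mu^2)/t$, with $t>1$. For every random sign $a$, however it depends on $Z$,*
$$\mathbb E(-a\mu)_+\le\theta_t\,\mathbb E(-aZ)_++(\theta_t-1)\varphi(\mu).$$

*Proof.* By symmetry, assume $\mu\ge0$. Put $Y=\mu-\theta_tZ$. Checking both values of $a$ gives $(-a\mu)_+\le\theta_t(-aZ)_++Y_+$. We have $\mathbb EY=-(\theta_t-1)\mu$. Since $\theta_t/\sqrt t=\theta_t-1$, we also have $\mathbb EY^2\le(\theta_t-1)^2$. Hence $\mathbb EY_+=(\mathbb E|Y|+\mathbb EY)/2\le(\theta_t-1)(1-\mu)/2$. □

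*Proof of Theorem 1.* Fix the labels of $G_j$. The average of $k$ of them, drawn without replacement, has mean $u_j$ and variance at most $(1-u_j^2)/k$. Apply Claim 1 to this average $Z$, with $a=\operatorname{sgn}Z$. Averaging over groups gives
$$\mathrm{reg}(\mathrm{maj})\le(\theta_k-1)\operatorname{avg}_j\varphi(u_j).$$

Now condition only on the points of $T'$. Let $\mu_j$ be the average of $f$ on $G_j$, and put $\bar\varphi=\operatorname{avg}_j\varphi(\mu_j)$. Then $u_j$ has mean $\mu_j$ and variance at most $(1-\mu_j^2)/k'$. Lemma 2 and the concavity of $\varphi$ give
$$\mathbb E\operatorname{avg}_j(-a_ju_j)_+\le\alpha+(\theta_k-1)\bar\varphi .$$
A second use of Claim 1, with $Z=u_j$, yields
$$
\mathbb E\operatorname{avg}_j\frac{1-a_j\mu_j}2\le\theta_k\theta_{k'}\bar\varphi+\theta_{k'}\alpha.\tag{2}
$$

The values of $f$ on $G_j$ lie in an interval of length at most $\min(2,4\lambda r_j)$. Their mean absolute deviation is at most half this length, and $\varphi$ is $\frac12$-Lipschitz. Put $\bar r=\operatorname{avg}_j\min(1/2,\lambda r_j)$. Averaging over $T'$ and using Lemma 1(a), we obtain
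$$
\mathbb E\bar\varphi\le\mathcal L^*+\mathbb E\bar r,\qquad\bar r\le\lambda\epsilon+\mathrm N_\epsilon k'/m_T.\tag{3}
$$

The losses of a given prediction at $x$ and at $x'$ differ by at most $\min(1,\lambda\rho(x,x'))$. By Lemma 1(b), the expected loss at $x'$ given $T'$ is the left side of (2). Lemma 1(c) now gives
$$
\mathbb E\,\mathcal L_T(\hat h)\le\theta_k\theta_{k'}(\mathcal L^*+\mathbb E\bar r)+\theta_{k'}\alpha+\lambda\epsilon+\sqrt{\mathrm N_\epsilon/m_T}.\tag{4}
$$

It remains to bound the constants. We have $\theta_{k'}\le\theta_{20}<1.3$. With $z=k^{-1/2}$, we have $\theta_k\theta_{k'}\le(1-z)^{-1}(1-z/\sqrt2)^{-1}$. This function of $z$ is convex, and it is at most $1+\sqrt8z$ at both $z=0$ and $z=10^{-1/2}$. So $\theta_k\theta_{k'}\le1+\sqrt{8/k}<1.9$. Substituting (3) into (4) completes the proof. □

### D.3 Proof of Theorem 2 and of Lemma 2 for Check

Fix a group and let $y=(-\sigma_ju_j)_+$. By Hoeffding's inequality, a level-$i$ trial on this group is flagged with probability at least $1/2$ if $y\ge\Delta_i$. It is flagged with probability at most $e^{-45(i+1)/32}\le4^{-i-1}$ if $y\le\Delta_i/4$. Moreover,
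$$
\sum_{i:\Delta_i\le y}\Delta_i\ge y-\alpha_0,\qquad\sum_{i:\Delta_i<4y}\Delta_i\le8y,\qquad\sum_i4^{-i-1}\Delta_i\le\alpha_0/2 .
$$
Averaging over groups gives
$$(R-\alpha_0)/2\le\mathbb EZ\le8R+\alpha_0/2.$$
The trials contribute independent summands in $[0,\alpha_0/D]$ to $Z$.

*Lemma 2 for Check.* We have $\mathrm{gap}(\text{trust})\le R$ and $\mathrm{gap}(\mathrm{maj})=0$, so we may assume $R>\alpha=70\alpha_0$. Then $\mathbb EZ\ge\max(34\alpha_0,R/3)$. Chernoff's bound gives
$$\mathbb E\,\mathrm{gap}(\hat\pi)\le Re^{-R/(24\alpha_0)}\le24\alpha_0\le\alpha.$$

*Part (a).* If $R\le\alpha_0$, then $\mathbb EZ\le8.5\alpha_0$. So Check returns trust except with probability at most $e^{-8.5D/3}\le\delta$. Its trials read at most
$$46D\alpha_0^{-2}\sum_{i\ge0}(i+1)(3/4)^i\le CD/\alpha^2$$
labels. The rule trust reads $k$ labels in each group with $\sigma_j=0$, and no others.

Let $x$ belong to such a group. All of $G_j$ lies within $2r_j$ of $x$. So the $k'$ nearest neighbors of $x$ in $S\cup T$ lie within $3r_j$ of $c_j$, and fewer than $k$ of them are source points. Hence ANDA-Safe queries all $k'$ points of $G_j$. This proves (a).

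*Part (b).* Condition on all locations, and consider a group with $\sigma_j\ne0$. Let $\bar v_j=\mathbb Ev_j$. The voting source points are within $4r_j$ of every point of $G_j$, so $|\bar v_j-\mu_j|\le8\min(1/2,\lambda r_j)$.

For the second expression in the minimum, let $Y_j=(u_j-\mu_j)-(v_j-\bar v_j)$, and let $Y_j=0$ when $\sigma_j=0$. Since $(-\sigma_ju_j)_+\le|u_j-v_j|$, we have $R\le\operatorname{avg}_j|Y_j|+8\bar r$. Hoeffding's lemma gives $\mathbb Ee^{s|Y_j|}\le2e^{s^2/k}$ for $s>0$. By Jensen's inequality, the same bound holds for $\operatorname{avg}_j|Y_j|$. This average is therefore at most $2\sqrt{\ln(2/\delta)/k}$ with probability at least $1-\delta$. Now apply (3).

For the first expression, checking the two signs of $\sigma_j\mu_j$ gives
$$
(-\sigma_ju_j)_+\le2(-\sigma_j\bar v_j)_++2|\bar v_j-\mu_j|+(|u_j-\mu_j|-|\mu_j|)_+ .
$$
Claim 1 gives $\mathbb E(-\sigma_j\bar v_j)_+\le(\theta_k-1)\big(\varphi(\mu_j)+|\bar v_j-\mu_j|/2\big)$. The last term has expectation at most $4\varphi(\mu_j)/\sqrt{k'}$. To see this, bound it by $|u_j-\mu_j|$ if $|\mu_j|\le1/2$, and by $(u_j-\mu_j)^2/(4|\mu_j|)$ otherwise. Using (3) and averaging over the locations,
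$$\mathbb ER\le C\big(\mathcal L^*/\sqrt k+\lambda\epsilon+\mathrm N_\epsilon k'/m_T\big).$$
Markov's inequality finishes the proof. □

### D.4 Proof of Lemma 3

We use the notation of Appendix B. Let $\mathcal B$ be the event that at least one of the following holds:

- $|W_t-tu|\ge\sqrt{2\Lambda t}$ for some $t\in\{1,\dots,\bar H\}\cup\{k\}$;
- $|W_{2t}-W_t-tu|\ge\sqrt{2\Lambda t}$ for some $t\in\{t_0,\dots,t_L\}$.

From $\Lambda\ge23$ and $\gamma\ge10e^{-\Lambda/10}$ we get $L+2\le\Lambda$ and, by Hoeffding's inequality,
$$\mathbb P[\mathcal B]\le1604\Lambda\gamma^{-2}e^{-\Lambda}\le\kappa.$$
Outside $\mathcal B$, the output $\operatorname{sgn}W_t$ has regret at most $b_t$, for $t\le\bar H$ and for $t=k$. If in addition $t\ge1$ and $|W_t|\ge\sqrt{8\Lambda t}$, its regret is zero and $|u|>\sqrt{2\Lambda/t}$.

*The reference rule.* Run maj and $\mathrm{maj}^\circ$ on the same sequence, outside $\mathcal B$. If $\mathrm{maj}^\circ$ stops with $|W_t|\ge\sqrt{8\Lambda t}$, then $|u|>\sqrt{2\Lambda/k}$ and both regrets are zero. Otherwise it stops at $\bar H$. Then either $\bar H=k$ and the outputs agree, or both regrets are at most $b_{\bar H}\le\gamma/20$. So
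$$|\mathrm{gap}(\mathrm{maj}^\circ)|\le\gamma/20+\kappa.\tag{5}$$

*Bias.* Let $\pi$ be $H$-regular and $t=t_\ell$. Outside $\mathcal B$, the event $\tau\in I_\ell$ implies $A_t$. This is trivial for $\ell=0$. For $\ell\ge1$, the rule continued at time $t_{\ell-1}\ge t/2$, so $|u|\le3\sqrt{2\Lambda/t_{\ell-1}}\le6\sqrt{\Lambda/t}$. Both half sums are then at most $(6+\sqrt2)\sqrt{\Lambda t}$ in absolute value.

Given $(\sigma,W_t,W_{2t})$, the first $t$ labels are uniformly arranged. Therefore
$$
\langle g^\pi_\ell,F_\ell\rangle=\mathbb E\big[aU_t\mathbf 1[\tau\in I_\ell,\,A_t]\big],\qquad\langle e^\pi_\ell,P_\ell\rangle=\mathbb E\big[\tau\mathbf 1[\tau\in I_\ell,\,A_t]\big].
$$
The conditional mean of $U_t$ gives $\mathbb E[au]=\sum_\ell\mathbb E\big[aU_{t_\ell}\mathbf 1[\tau\in I_\ell]\big]$. It follows that
$$
\Big|\mathbb E[au]-\sum_\ell\langle g^\pi_\ell,F_\ell\rangle\Big|\le\kappa,\qquad\Big|\mathrm{cost}(\pi)-\sum_\ell\langle e^\pi_\ell,P_\ell\rangle\Big|\le\kappa H.\tag{6}
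$$

*Sampling error.* Let $V=\mathbb E[X_t\mid\sigma,W_{2t}]$, so that $\|V\|_1\le1$. We claim that $\|V\|_\infty\le C\sqrt{\Lambda/t}$. This is trivial for $t<256\Lambda$. For larger $t$, each nonzero coordinate equals $\binom ti\binom t{i'}/\binom{2t}{i+i'}$ for some $i,i'\in[t/4,3t/4]$. In this range, Stirling's formula gives $\binom ti=\Theta(t^{-1/2}e^{t\,\mathrm{ent}(i/t)})$, where ent is the binary entropy. The denominator has the analogous estimate. By concavity of ent, the ratio is at most $C/\sqrt t$, which proves the claim.

Thus $\|V\|_2^2\le C\sqrt{\Lambda/t}$, and $V$ has at most $17K\sqrt{\Lambda t}$ coordinates. By Cauchy–Schwarz,
$$\mathbb E\|\hat P_\ell-P_\ell\|_1\le C\sqrt{K\Lambda/n_\ell}.$$
By bounded differences, the norm exceeds its mean by $\sqrt{2\Lambda/n_\ell}$ with probability at most $e^{-\Lambda}$. The second recorded vector is bounded coordinatewise in absolute value by $6b_tV$, so the same bounds hold for it with a factor $6b_t$. For large $C_1$, with the stated probability, all levels satisfy
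$$
\|\hat P_\ell-P_\ell\|_1\le\kappa/b_{t_\ell},\qquad\|\hat F_\ell-F_\ell\|_1\le\kappa.\tag{7}
$$

*Conclusion.* We have $\mathrm{reg}(\pi)=(\mathbb E|u|-\mathbb E[au])/2$ and $|g_\ell^\pi|\le1$. By (5), (6) and (7), the error in the gap is at most $(L+2)\kappa+\gamma/20+\kappa\le\gamma/10$.

For the cost, $0\le e_\ell^\pi\le2^\ell$, and $e^\pi_\ell=0$ unless $2^\ell<2H$. On these levels $b_{t_\ell}\ge b_H/\sqrt2$. The error is thus at most $\kappa H+4\sqrt2\,\kappa H/b_H\le p(H)$.

Finally, $tb_t^2\le2\Lambda$. So each of the at most $\Lambda$ levels reads $2t_\ell n_\ell\le CK\Lambda^2/\kappa^2$ labels, for a total of at most $CK\Lambda^5/\gamma^2$. □

### D.5 Proof of Lemma 4

To *interrupt* a run at time $t$ is to stop it and output $\operatorname{sgn}W_t$, if it would otherwise continue. Let $q_t=\mathbb P[\tau>t]$ under $\pi$. Let $H$ be the least $t\ge0$ with $q_tb_t\le\gamma/20$. Then $H\le\bar H$, because either $\bar H=k$ and $q_k=0$, or $b_{\bar H}\le\gamma/20$.

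If $H=0$, interrupting at time $0$ proves the lemma. Otherwise, put $\Gamma(s)=\sum_{t=s}^{H-1}q_t$. We claim that some $s<H$ satisfies
$$
b_s\le2b_H\qquad\text{and}\qquad\Gamma(s)\ge\frac{q_sH}{2\Lambda}.\tag{8}
$$

If $H\le2\Lambda$, take $s=0$. If $H>2\Lambda$, consider the integers $s$ with $\lceil H/4\rceil\le s<\lfloor3H/4\rfloor$. There are at least $0.45H$ of them, and all satisfy $b_s\le2b_H$. If none satisfied (8), each would have $\Gamma(s+1)=\Gamma(s)-q_s<(1-2\Lambda/H)\Gamma(s)$. This would give
$$\Gamma(\lfloor3H/4\rfloor)\le He^{-0.9\Lambda}<H\gamma/80.$$
But the minimality of $H$ gives $\Gamma(\lfloor3H/4\rfloor)\ge(H/4)q_{H-1}>H\gamma/80$. This proves the claim.

Let $\omega=\gamma/(20q_sb_s)$, which is below one since $s<H$. Obtain $\pi'$ from $\pi$ by interrupting at the first of the following occasions:

- at time $s$, if an independent coin with success probability $\omega$ succeeds;
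- at time $H$;
- at any time $t\ge1$ with $|W_t|\ge\sqrt{8\Lambda t}$.

This rule is $H$-regular. By the regret bounds at the start of D.4,
$$\mathrm{gap}(\pi')-\mathrm{gap}(\pi)\le\omega q_sb_s+q_Hb_H+\mathbb P[\mathcal B]\le\gamma/5.$$
For $s\le t<H$, the rule $\pi'$ continues past $t$ with probability at most $(1-\omega)q_t$. By (8), its cost is lower than that of $\pi$ by at least
$$\omega\Gamma(s)\ge\frac{\gamma H}{80\Lambda b_H}=\frac{25\kappa H}{b_H}\ge3p(H).\qquad\square$$

### D.6 Proof of Theorem 3 and of Lemma 2 for Fit

Let Fit select $(\hat H,\hat\pi)$. Note that $(2L+3)e^{-\Lambda}\le\gamma\delta/10$.

*Lemma 2 for Fit.* On the event of Lemma 3, $\mathrm{gap}(\hat\pi)\le\alpha-0.4\gamma$. The gap is always at most one, so its expectation is at most $\alpha-0.4\gamma+\gamma/10\le\alpha$.

*Theorem 3.* Work on the same event. Let $\pi$ be any local rule with gap at most $\alpha-\gamma$, and take $(H,\pi')$ from Lemma 4. This pair is feasible for Fit, because
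$$\widehat{\mathrm{gap}}(\pi')\le\alpha-\gamma+\gamma/5+\gamma/10\le\alpha-\gamma/2.$$
Consequently,
$$
\mathrm{cost}(\hat\pi)+p(\hat H)\le\widehat{\mathrm{cost}}(\hat\pi)+2p(\hat H)\le\widehat{\mathrm{cost}}(\pi')+2p(H)\le\mathrm{cost}(\pi')+3p(H)\le\mathrm{cost}(\pi).
$$
Taking the infimum over $\pi$ gives $M\,\mathrm{cost}(\hat\pi)+Mp(\hat H)\le\mathrm{OPT}(\alpha-\gamma)$.

If $\hat H=0$, step 3 of VANDA reads no labels. Otherwise, the number it reads is a sum of $M$ independent variables in $[0,\hat H]$, with mean $M\,\mathrm{cost}(\hat\pi)$. With probability at least $1-e^{-\Lambda}$, it exceeds this mean by at most
$$
\hat H\sqrt{M\Lambda/2}\le Mp(\hat H)+\frac{\hat H^2\Lambda}{8p(\hat H)}\le Mp(\hat H)+\frac{C\Lambda^3}{\gamma^2}.
$$
The last step uses $\hat Hb_{\hat H}\le\sqrt{2\Lambda\bar H}\le C\Lambda/\gamma$. Adding the labels read in the trials proves the theorem. □

### D.7 Proof of Theorem 4

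(a) Compare the targets $\eta\equiv1/2+2\alpha$ and $\eta\equiv1/2-2\alpha$. In both cases draw $S$ from the first target. A wrong prediction has excess loss $4\alpha$. So the learner predicts $+1$ at a random test point with probability at least $3/4$ in the first case and at most $1/4$ in the second. By data processing, the Kullback–Leibler divergence between the two transcripts is at least $\frac12\ln3$.

Only the queried labels differ in law. By the chain rule, the divergence is the expected number of queries under the first target, multiplied by
$$4\alpha\ln\frac{1+4\alpha}{1-4\alpha}\le64\alpha^2.$$
This proves (a).

(b) We turn the learner into a sequential test. Place the given pair $(s,\mu)$ at a uniformly random point $I$. Simulate the other points from $\Pi$, and simulate the unlabeled sample. Answer queries at copies of $I$ by real draws, and output the learner's prediction at $I$. For this test, $\mathbb E(-a\mu)_+$ equals the learner's expected excess loss. Its expected number of draws is $1/N$ times the learner's expected number of queries. This proves (b).

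(c) The majority of $t$ draws has $\mathbb E(-a\mu)_+\le t^{-1/2}$. So $\psi:=\psi_\Pi(\alpha)\le\bar\psi:=\lceil\alpha^{-2}\rceil$. Fix a small $\gamma>0$, and set
$$k=\lceil10(\bar\psi+1)/\gamma^2\rceil,\qquad\delta=\gamma/k,\qquad M=\lceil(1+\delta)N\rceil.$$
Choose $k'\ge2k$ so large that every binomial variable with mean at least $(1+\delta)k'$ is below $k'$ with probability at most $\delta/2$. Run VANDA-Fit with tolerance $\alpha+6\gamma$.

Groups of radius zero are formed first. So each point that occurs at least $k'$ times in $T'$ fills a group. Call its first such group *principal*. The expected number of principal groups is at least $(1-\delta/2)N$. By bounded differences, with probability $1-o(1)$ as $N\to\infty$, there are at least $(1-\delta)N$ of them. For large $N$, at most a fraction $2\delta$ of the groups are then not principal.

Take a sequential test with $\mathbb E(-a\mu)_+\le\alpha$ and at most $\psi+\gamma$ expected draws. Truncate it after $k$ draws. By Markov's inequality, this changes its output with probability at most $\gamma$. The result is a local rule $\pi$.

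Given $T'$, the hints and label vectors of the principal groups are i.i.d. Within each, the labels are i.i.d. with mean $\mu$, where $(s,\mu)\sim\Pi$. Since $\mathbb E|u-\mu|\le1/\sqrt{k'}\le\gamma$, the expected regret of $\pi$ on a principal group is at most $\alpha+2\gamma$. Every other group has regret at most $1$ and cost at most $k$. By the law of large numbers, with probability $1-o(1)$,
$$\mathrm{gap}(\pi)\le\mathrm{reg}(\pi)\le\alpha+5\gamma,\qquad\mathrm{cost}(\pi)\le\psi+4\gamma.$$

On this event, $\mathrm{OPT}(\alpha+5\gamma)\le M(\psi+4\gamma)$. VANDA-Fit never makes more than $Mk+O(1)$ queries as $N\to\infty$. By Theorem 3, its expected number of queries is at most
$$M(\psi+4\gamma+\delta k+o(1))\le N(\psi+C\gamma).$$

For the loss, use (4) with $\lambda=1$ and $\epsilon\to0$. We have $\mathbb E\bar r\le\delta+o(1)$, $\theta_k\theta_{k'}\le1+\gamma$ and $\sqrt{N/m_T}\le\gamma$. So the expected excess loss is at most $\alpha+C\gamma$. Taking $\gamma$ small enough in terms of $\xi$ completes the proof. □
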